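# Best-case uniform rates for kernel density estimators under ρ-mixing samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent data and standard bandwidths, the uniform deviation of a kernel density estimator from its mean has order $(\log n/nh_n)^{1/2}$. We determine how much smaller it can be for a stationary sequence with a bounded density and $\sum_i\rho(2^i)<\infty$. The kernel has bounded variation and compact support, and $h_n=n^{-\delta+o(1)}$ with $0<\delta<1$. For every sufficiently regular subpolynomial rate $r$ with $\sum_i r(2^i)<\infty$, we construct a sequence with $\rho(n)\le r(n)$ whose deviation is almost surely $O[(\log(1/r(n))/nh_n)^{1/2}]$. We also prove that no sequence with $\rho\le r$ attains a smaller order. In particular, suitable dependence replaces $\log n$ by $\log\log n$, and this is the smallest order possible under the summability condition. At continuity points of the density, the examples have the same normal limits as independent data.

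**Keywords:** Kernel density estimator; lower bound; convergence rate; mixing rate; discrepancy

**Mathematics Subject Classification:** Primary 62G07, 60G10; Secondary 60F15.

## 1. Introduction

Let $X_1,X_2,\dots$ have a common density $f$. The kernel density estimator (KDE) with kernel $K$ and bandwidth $h_n$ is
$$f_{n,K}(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{X_i-x}{h_n}\Big),\qquad x\in\mathbb R.\tag{1.1}$$
Write $\Delta_n(x)=f_{n,K}(x)-Ef_{n,K}(x)$. For i.i.d. data, under regularity conditions on $f$, $K$ and $h_n$,
$$\lim_{n\to\infty}\Big(\frac{nh_n}{|\log h_n|}\Big)^{1/2}\sup_x|\Delta_n(x)|=(2\|f\|_\infty)^{1/2}\|K\|_2\quad\text{a.s.};\tag{1.2}$$
see Stute [15] and Giné and Guillou [4]. Work on dependent data has mostly aimed to recover this behavior. Upper bounds under various mixing conditions were given by Peligrad [13], Yu [18] and Yuan and Dette [19]. Neumann [11] coupled the KDE of absolutely regular data with that of an independent sample. Liu and Wu [9] found the limit law of the maximal deviation for a class of causal time series. The dependence condition considered here is that of Kolmogorov and Rozanov [8].

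**Definition.** *The maximal correlation $\rho(\mathscr A,\mathscr B)$ of two σ-fields is the supremum of $|\mathrm{Corr}(\xi,\eta)|$ over $\xi\in L^2(\mathscr A)$ and $\eta\in L^2(\mathscr B)$. A strictly stationary sequence $(X_i)_{i\in\mathbb Z}$ is ρ-mixing if*
$$\rho(n):=\rho\big(\sigma(X_i,i\le0),\sigma(X_i,i\ge n)\big)\to0.$$

Zhao and Lin [20, Theorem 5.1] state the almost sure bound $O[(|\log h_n|/nh_n)^{1/2}]$, uniformly on compact sets, under $\rho(1)\le1/4$ and $\sum_i\rho(2^i)<\infty$. They describe this rate as optimal for dependent samples too. It cannot be lowered for their whole class at once, because the class contains the i.i.d. sequences. We ask whether a dependent member of the class can converge faster than an independent sample, and by how much.

Let $f$ be bounded, let $K$ have bounded variation and compact support, and for simplicity let $h_n=n^{-\delta+o(1)}$ with $0<\delta<1$. The smallest possible order of $\sup_x|\Delta_n(x)|$ is then as follows.

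| Condition on the sequence | Smallest possible order |
|---|---|
| $\sum_i\rho(2^i)<\infty$, with or without $\rho(1)\le1/4$ | $(\log\log n/nh_n)^{1/2}$ |
| $\rho(n)=O(e^{-(\log n)^b})$, $0<b<1$ | $((\log n)^b/nh_n)^{1/2}$ |
| $\rho(n)=O(n^{-a})$, $a>0$ | $(\log n/nh_n)^{1/2}$ |

Independent data attain the last line. The remaining assertions come from three results. The first is a lower bound for every sequence with $\sum_i\rho(2^i)<\infty$. It assumes nothing about joint densities, and for i.i.d. data it gives the constant in (1.2). The second is a construction of ρ-mixing signs whose sums over every window of length $n$ obey a deterministic bound, of order $\sqrt{n\log\log n}$ for logarithmic mixing rates. The third turns these signs into a sample that attains the order of the lower bound. One sample serves for all bandwidths and kernels. We use no result of [20], and we make no claim about the largest deviation possible in the class.

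We know of no earlier result on this best-case problem. Dwivedi, Feldheim, Gurel-Gurevich and Ramdas [3] reduce the discrepancy of a random sample by balancing the halves of dyadic intervals, but they impose neither stationarity nor mixing. Tsirelson [16] constructs stationary sequences whose moderate deviations depart from the normal approximation on prescribed scales. Our difficulty is to forbid rare events at all scales while controlling the maximal correlation, which is itself sensitive to rare events. Lemma A.5 is the tool for this. The passage from signs to points uses stacks at the vertices of a tree, a device familiar from rotor walks [5]. The nested sets in the lower bound resemble those used for fast points of Brownian motion [12].

Section 2 lists the assumptions and Section 3 proves the lower bound. Section 4 constructs the signs, and Section 5 applies them to KDEs. Auxiliary lemmas are collected in the Appendix.

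## 2. Notation and assumptions

For a set of reals, $|\cdot|$ is Lebesgue measure. For a word or an interval of integers, it is the length. Constants $C$ may change from line to line. We often write $h$ for $h_n$. The assumptions are the following.

(B) $h_n\to0$ and $nh_n\to\infty$.

(C) $X_0$ has a bounded density $f$.

(K) $K$ is right-continuous, has bounded variation and compact support, and $\|K\|_2>0$.

(M) $(X_i)$ is strictly stationary and $\sum_{i\ge0}\rho(2^i)<\infty$.

(R) $r:\{1,2,\dots\}\to(0,1/4]$ is nonincreasing and $\sum_{i\ge0}r(2^i)<\infty$. The function $\Lambda(n)=\log(1/r(n))$ satisfies $\Lambda(n)=o(\log n)$ and $\Lambda(n^2)\le\kappa\Lambda(n)$ for some $\kappa\ge1$ and all $n$.

**Remark 1.** Condition (R) holds for $r(n)=\frac14(1+\log n)^{-a}$ with $a>1$, and for $r(n)=\frac14e^{-(\log n)^b}$ with $0<b<1$. Under (R), any sequence with $\rho\le r$ satisfies both mixing hypotheses of [20, Theorem 5.1].

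Put $S_n(g)=\sum_{j=1}^ng(X_j)$, $K_i(x)=K((X_i-x)/h)$, and
$$g_x(u)=h^{-1/2}\big[K((u-x)/h)-EK_0(x)\big],\qquad\gamma_l(x,y)=l^{-1}E[S_l(g_x)S_l(g_y)].$$
Then $\sqrt{nh}\,\Delta_n(x)=S_n(g_x)/\sqrt n$. Under (C) and (K), uniformly in $x$ and $u$,
$$\|g_x(X_0)\|_2\le C,\quad\|g_x(X_0)\|_1\le Ch^{1/2},\quad|g_x(u)|\le Ch^{-1/2},\quad\int|g_y(u)|\,dy\le Ch^{1/2}.\tag{2.1}$$

## 3. A lower bound for the uniform deviation of KDEs

The bound in this section applies to each individual sequence. It is expressed through
$$\varepsilon_n=h_n+\min_{q\ge1}\{\rho(q)+q/n\}.$$

**Theorem 3.1.** *Suppose that (B), (C), (K) and (M) hold. Let $D$ be compact with $f_D:=\operatorname{ess\,sup}_Df>0$. Let $\lambda_n\to\infty$ satisfy $\lambda_n=o(nh_n)$ and $\varepsilon_n=O(e^{-\lambda_n})$. Then for every $c<(2f_D)^{1/2}\|K\|_2$,*
$$P\Big(\sup_{x\in D}\Delta_n(x)\ge c\Big(\frac{\lambda_n}{nh_n}\Big)^{1/2}\Big)\to1.\tag{3.1}$$

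*Proof.* We cut the sample into a number of blocks proportional to $\lambda_n$. After each block we keep a fixed fraction of the surviving points $x$, namely those at which that block is largest.

*Step 1. Covariances.* By (2.1),
$$\sup_x\int|\gamma_l(x,y)|\,dy\le Clh.\tag{3.2}$$
We claim that for each fixed $l$,
$$\int\big(\|K\|_2^2f(x)-\gamma_l(x,x)\big)^+dx\to0.\tag{3.3}$$
Indeed,
$$\gamma_l(x,x)=\frac1{lh}\sum_{i,j=1}^lE[K_i(x)K_j(x)]-\frac lh(EK_0(x))^2.$$
The last term has integral $O(lh)$, and the diagonal part converges to $\|K\|_2^2f$ in $L^1$. A product $K_i(x)K_j(x)$ can be negative only if $0<|X_i-X_j|\le Ch$. Hence
$$h^{-1}\int E(K_i(x)K_j(x))^-dx\le\|K\|_2^2\,P(0<|X_i-X_j|\le Ch)\to0,$$
which proves (3.3).

*Step 2. Blocks.* Fix $a>0$, $0<\eta<1$ and $0<\sigma<f_D^{1/2}\|K\|_2$. Put
$$\alpha=\tfrac12P(N(0,1)\ge a+1),\qquad k=\Big\lfloor\frac{(1-\eta)\lambda_n}{\log(1/\alpha)}\Big\rfloor,\qquad m=\lfloor n/k\rfloor.$$
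Then $k\to\infty$, $mh\to\infty$, and
$$k\varepsilon_n\alpha^{-k}\le Cke^{-\eta\lambda_n}\to0.\tag{3.4}$$
Let $l=l_n\to\infty$ so slowly that (3.3) still holds, $l\le k$ and $l^2=o(mh)$. By (3.3), there is $b>0$ such that for large $n$ we can choose a Borel set $B_0\subset D$ with $|B_0|=b$ on which $\gamma_l(x,x)\ge\sigma^2$.

For $1\le i\le k$ define
$$Y_i(x)=m^{-1/2}\sum_{(i-1)m<j\le im}g_x(X_j).$$
Let $q$ attain the minimum in $\varepsilon_n$, so that $q/m\le2k\varepsilon_n\to0$. Let $Y_i'(x)$ be $Y_i(x)$ with its first $q$ terms deleted. By Lemma A.4(i), $\gamma_l$ and $\|Y_i'(x)\|_2$ are uniformly bounded, and
$$\|Y_i(x)-Y_i'(x)\|_2\le C(k\varepsilon_n)^{1/2}.\tag{3.5}$$

Take any points $x_n,y_n$, and a subsequence along which their $2\times2$ matrix of values of $\gamma_l$ converges. By Lemma A.4(ii) and the Cramér–Wold device, $(Y_1'(x_n),Y_1'(y_n))$ converges in law to the centered normal vector with the limiting covariance.

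Choose a Lipschitz function $\phi$ with $\mathrm I(u\ge\sigma(a+1))\le\phi(u)\le\mathrm I(u\ge\sigma a)$. Arguing by subsequences, we get
$$\liminf_{n}\ \inf_{x\in B_0}E\phi(Y_1'(x))\ge2\alpha.\tag{3.6}$$
Also, for each $\beta>0$ there is $C_\beta$ such that, for large $n$ and all $x,y$,
$$\big|\mathrm{Cov}\big(\phi(Y_1'(x)),\phi(Y_1'(y))\big)\big|\le\beta+C_\beta|\gamma_l(x,y)|.\tag{3.7}$$
Otherwise the left side would exceed $\beta$ along a sequence with $\gamma_l(x_n,y_n)\to0$. This is impossible, because every normal limit then has independent coordinates.

*Step 3. Selection.* Given $B_{i-1}$, let $\theta_i$ be the largest $t$ for which
$$|\{x\in B_{i-1}:Y_i(x)\ge t\}|\ge\alpha|B_{i-1}|.$$
Take $B_i\subset B_{i-1}$ of measure $\alpha|B_{i-1}|$ such that $Y_i\ge\theta_i$ on $B_i$ and $Y_i\le\theta_i$ on $B_{i-1}\setminus B_i$, breaking ties from the left. The set $B_i$ depends measurably on $X_1,\dots,X_{im}$, and $|B_i|=b\alpha^i$. We show that
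$$\max_{i\le k}E(\sigma a-\theta_i)^+\to0.\tag{3.8}$$
All estimates below are uniform in $i$.

Put $w(x)=\mathrm I(x\in B_{i-1})/|B_{i-1}|$. Then $\int w=1$ and $w\le b^{-1}\alpha^{-k}$. The Cauchy–Schwarz inequality on $B_0$ and on $B_0^2$ gives
$$\int\|w(x)\|_2\,dx\le\alpha^{-k/2},\qquad\iint\|w(x)w(y)\|_2\,dx\,dy\le\alpha^{-k}.$$
By (3.4) and (3.5), it follows that
$$E\int w\,|Y_i-Y_i'|\,dx\to0.\tag{3.9}$$
Let $\psi(x)=\phi(Y_i'(x))-E\phi(Y_i'(x))$. The observations that determine $w$ and $\psi$ are at least $q$ apart. Using (3.2) and (3.7), we obtain
$$\begin{aligned}E\Big(\int w\psi\,dx\Big)^2&\le\iint E[w(x)w(y)]\,|E\psi(x)\psi(y)|\,dx\,dy+\rho(q)\alpha^{-k}\\&\le\beta+CC_\beta b^{-1}lh\alpha^{-k}+\rho(q)\alpha^{-k}=\beta+o(1).\end{aligned}$$
Since $\beta$ is arbitrary, (3.6) and (3.9) yield $\int w\,\phi(Y_i)\,dx\ge2\alpha-o_P(1)$. Therefore $P(\theta_i<\sigma a)\to0$.

Next, $Y_i\le\theta_i$ on at least half of $B_{i-1}$. So for fixed $s>0$,
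$$E(-\theta_i-s)^+\le2E\int w\,(|Y_i'|-s)^+dx+o(1)\le\frac Cs+C\rho(q)\alpha^{-k/2}+o(1).$$
Consequently
$$E(\sigma a-\theta_i)^+\le(\sigma a+s)P(\theta_i<\sigma a)+C/s+o(1).$$
Letting $n\to\infty$ and then $s\to\infty$ proves (3.8).

*Step 4. Conclusion.* At each point of the nonempty set $B_k$,
$$S_n(g_x)\ge\sqrt m\sum_{i=1}^k\theta_i-Ckh^{-1/2}.$$
Divide by $\sqrt{n\lambda_n}$. By (3.8) and $\lambda_n=o(nh)$,
$$\Big(\frac{nh}{\lambda_n}\Big)^{1/2}\sup_{x\in D}\Delta_n(x)\ge\sigma a\Big(\frac{1-\eta}{\log(1/\alpha)}\Big)^{1/2}-o_P(1).$$
Finally, $a^2/\log(1/\alpha)\to2$ as $a\to\infty$. A suitable choice of $a$, $\eta$ and $\sigma$ gives (3.1). ∎

**Remark 2.** Condition (M) and monotonicity imply $\rho(n)=o(1/\log n)$. Taking $q=\lceil\sqrt n\rceil$ shows that $\lambda_n=\log\log n$ is allowed whenever $h_n=O(1/\log n)$ and $nh_n/\log\log n\to\infty$. If $\rho$ decays polynomially and $h_n=n^{-\delta+o(1)}$ with $0<\delta<1$, a positive multiple of $\log n$ is allowed. For i.i.d. data with $nh_n/|\log h_n|\to\infty$ we may take $\lambda_n=|\log h_n|$. By (1.2), the constant in Theorem 3.1 therefore cannot be increased in general.

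**Remark 3.** In integral norms, dependence brings no gain. Under (B), (C), (K) and (M), for $1\le p<\infty$,
$$\liminf_n\,(nh_n)^{p/2}\int E|\Delta_n(x)|^pdx\ge E|N(0,1)|^p\,\|K\|_2^p\int f^{p/2}.$$
To see this, let $l\to\infty$ slowly. By (3.3), every subsequence has a further subsequence along which $\liminf\gamma_l(x,x)\ge\|K\|_2^2f(x)$ for almost every $x$. Now apply Lemma A.4(ii) with $m=n$, and then Fatou's lemma. Thus no sequence in the class improves the rate in [20, Theorem 4.2].

## 4. ρ-mixing signs with uniformly small partial sums

The next theorem supplies the building blocks of the example. The parameter $N$ will account for the depth of a vertex in a binary tree.

**Theorem 4.1.** *Suppose that (R) holds. There is $C_0\ge1$ with the following property. For every integer $N\ge1$ there is a strictly stationary sequence $(Z_i)_{i\in\mathbb Z}$ of signs $\pm1$ with mean zero such that $\rho(k)\le r(N^2k^2)$ for all $k\ge1$ and, almost surely,*
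$$|Z_{i+1}+\dots+Z_{i+s}|\le C_0\sqrt{s\Lambda(Ns)}\qquad\text{for all }i\in\mathbb Z,\ s\ge1.\tag{4.1}$$

*Proof. Step 1. Word processes.* Let $\nu$ be a finitely supported law on nonempty words of signs, with mean length $\mu$. The *ν-process* is the stationary concatenation of independent $\nu$-words. Thus a given word $w$ covers the origin in a given position with probability $\nu(w)/\mu$, and the other words are i.i.d. with law $\nu$.

A *cut* is a pair $(i,i+1)$ separating two words. It is *inside* an interval $H$ if both sites belong to $H$. Let $\mathscr F_H$ be generated by the signs in $H$ and the cuts inside $H$, and put
$$\rho_\nu(k)=\rho(\mathscr F_{(-\infty,0]},\mathscr F_{[k,\infty)}).$$
If all words have length at most $L$, then
$$\rho_\nu(k+L+1)\le\rho_\nu(k)\rho_\nu(1).\tag{4.2}$$
Indeed, there is always a cut inside $H=[k,k+L]$. Hence $\mathscr F_{(-\infty,0]}$ and $\mathscr F_{[k+L+1,\infty)}$ are independent given $\mathscr F_H$. For centered $\xi,\eta$ measurable with respect to these two fields, $E\xi\eta=E[E(\xi|\mathscr F_H)E(\eta|\mathscr F_H)]$, and (4.2) follows.

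Let $M_\nu(s)$ be the largest absolute sum of at most $s$ consecutive signs within one $\nu$-word. Call $\nu$ *$v$-subgaussian* if it is invariant under $w\mapsto-w$ and the sum $S$ of the signs of $w$ satisfies
$$E(e^{zS}\mid|w|=s)\le e^{vz^2s/2}$$
for all real $z$ and all possible lengths $s$.

*Step 2. Passing to longer words.* Suppose that $\nu$ is $v$-subgaussian with $v\le2$, and that its word lengths lie in $[m,L]$. Let $T\ge128$ be an integer with $L/m\le2T^2$. Put
$$m'=2TL,\qquad\ell=T^2m',\qquad L'=2\ell=4T^3L,\qquad t=\sqrt{48\log T}.$$
We use three definitions.

- A union $I$ of consecutive words is *bad* if its sum exceeds $t\sqrt{|I|}$ in absolute value.
- An interval $H$ is *clean* if $|H|\le\ell$ and no bad union has both of its bounding cuts inside $H$.
- An interval is *admissible* if it has length at least $m'$ and splits into two clean intervals, one of which may be empty.

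Cleanness of $H$ is $\mathscr F_H$-measurable and passes to subintervals.

Consider consecutive independent words with prescribed lengths totalling at most $L'$. There are at most $L'/m\le8T^5$ of them. Chernoff's bound therefore gives
$$P(\text{some union of them is bad})\le64T^{10}\cdot2e^{-t^2/4}\le1/T.\tag{4.3}$$

Mark the cuts of the ν-process independently with probability $p=\mu/(Tm')$. The stretches between successive marked cuts are concatenations of a geometric number of independent $\nu$-words. Define $\nu'$ as the law of the signs of such a concatenation, conditioned on its being admissible. Every $\nu'$-word is a concatenation of $\nu$-words and has length in $[m',L']$.

A subinterval of a clean interval consists of at most one union that is not bad and at most two fragments of words. Hence
$$M_{\nu'}(s)\le2t\sqrt{\min(s,L')}+4M_\nu(s).\tag{4.4}$$
Now fix the lengths of the constituent words, with total $s\in[m',L']$. Admissibility is invariant under reversal of all signs, and by (4.3) it has probability at least $1-1/T$. Conditionally on it,
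$$Ee^{zS}=E\cosh(zS)\le1+\frac{e^{vz^2s/2}-1}{1-1/T}\le\exp\Big(\frac{vz^2s}{2(1-1/T)}\Big).$$
So $\nu'$ is $v/(1-1/T)$-subgaussian.

*Step 3. The effect on the mixing coefficients.* We prove that
$$\rho_{\nu'}(k)\le\rho_\nu(k)+20T^{-1/2},\qquad1\le k\le m'.\tag{4.5}$$
Let $Q$ be the joint law of the marked ν-process and two i.i.d. sequences $W^-,W^+$ of $\nu'$-words, all three being independent. In this step each $\nu'$-word retains its division into $\nu$-words. Let $[a,b]$ be the stretch between marked cuts that contains $0$. Let $G$ be the event that it is admissible.

Under $P=Q(\cdot\mid G)$, keep the signs in $[a,b]$, and attach $W^-$ on the left and $W^+$ on the right. The result is the ν′-process. Indeed, under $Q$ a given concatenation covers $0$ in a given position with probability $p/\mu$ times its unconditioned probability.

Let $\mathscr A$ be generated by $W^-$ and the signs, cuts and marks of the marked ν-process inside $(-\infty,0]$. Define $\mathscr B$ in the same way from $W^+$ and $[k,\infty)$. The extra randomness on the two sides is independent, so conditioning on the ν-process gives $\rho_Q(\mathscr A,\mathscr B)\le\rho_\nu(k)$.

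Let $b'$ be the first site in $[k,\infty)$ that is followed by a marked cut, and put
$$A=\{[a,0]\text{ is clean}\}\in\mathscr A,\qquad B=\{[k,b']\text{ is clean}\}\in\mathscr B,\qquad\Gamma=\{b\ge k\}.$$
On $\Gamma$ we have $b=b'$. Wherever $[a,b]$ is split, either the left part contains $[a,0]$ or the right part contains $[k,b]$. Thus $G\cap\Gamma\subset A\cup B$.

Condition on $\mathscr A$. The first cut $(i,i+1)$ with $i\ge0$ has $i<L$, and the words after it are i.i.d. By Wald's identity, the expected number of cuts $(i,i+1)$ with $0\le i<m'$ is at most $(m'+L)/\mu$. Moreover, $E_Q(b\mid\mathscr A)\le L+\mu/p\le2Tm'$. Together with (4.3), these facts give
$$Q(b<m'\mid\mathscr A)\le\frac2T,\qquad Q(b>\ell\mid\mathscr A)\le\frac2T,\qquad Q([1,\ell]\text{ is not clean}\mid\mathscr A)\le\frac1T.$$
If $A$ occurs and none of these three events does, then $G\cap\Gamma\cap B$ occurs. With $\delta=5/T$, this argument and its mirror image under $i\mapsto k-i$ yield
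$$Q(G\cap\Gamma\cap B\mid\mathscr A)\ge1-\delta\ \text{ on }A,\qquad Q(G\cap\Gamma\cap A\mid\mathscr B)\ge1-\delta\ \text{ on }B.\tag{4.6}$$
Apply Lemma A.5 to the event $G\cap\Gamma$. Under $P(\cdot\mid\Gamma)$, the maximal correlation of $\mathscr A$ and $\mathscr B$ is at most $\rho_\nu(k)+5\sqrt\delta$.

It remains to treat $\Gamma^c$. By (4.6),
$$P(A\cap\Gamma^c\mid\mathscr A)\le\delta.\tag{4.7}$$
The three estimates above, started from a cut, also show that an unconditioned geometric concatenation is clean and of length at least $m'$ with probability at least $1-\delta$. Hence a $\nu'$-word is clean with probability at least $1-\delta$.

Let $\mathscr B'$ be the field $\mathscr F_{[k,\infty)}$ of the ν′-process. Since $k\le m'$, on $\Gamma^c$ this process has exactly one cut inside $[0,k]$. Given the position of that cut and $\mathscr B'$, the preceding word has law $\nu'$ and contains $0$. On $A^c$ this word is not clean. Therefore
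$$P(A^c\cap\Gamma^c\mid\mathscr B')\le\delta.\tag{4.8}$$

Let $\xi,\eta$ have mean zero and variance one under $P$, and be measurable with respect to the fields $\mathscr F_{(-\infty,0]}$ and $\mathscr F_{[k,\infty)}$ of the ν′-process. Then $\xi$ is $\mathscr A$-measurable, and on $\Gamma$ the variable $\eta$ agrees with a $\mathscr B$-measurable one. By (4.7), (4.8) and the Cauchy–Schwarz inequality,
$$P(\Gamma^c)\le2\delta,\qquad|E_P\xi\eta\mathrm I_{\Gamma^c}|\le2\sqrt\delta.$$
In particular, $|E_P\xi\mathrm I_\Gamma|$ and $|E_P\eta\mathrm I_\Gamma|$ are at most $\sqrt{2\delta}$. Thus
$$E_P\xi\eta\le\rho_\nu(k)+5\sqrt\delta+\frac{2\delta}{1-2\delta}+2\sqrt\delta\le\rho_\nu(k)+8\sqrt\delta,$$
which proves (4.5).

*Step 4. Iteration.* For any fixed $N_0$, condition (R) gives $\Lambda(N_0s)\le C\Lambda(s)$. It therefore suffices to treat $N\ge N_0$, where $N_0$ depends only on $r$.

Let $\nu_0$ be the law of one fair sign, and let $m_0=L_0=1$. Define
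$$r_j=r(NL_j),\qquad T_j=\lceil r_j^{-2\kappa^3-2}\rceil,\qquad m_{j+1}=2T_jL_j,\qquad L_{j+1}=4T_j^3L_j.$$
Since $L_j\ge2^j$, condition (R) lets us choose $N_0$ so that
$$T_0\ge128,\qquad\sum_{j\ge0}r_j\le\frac1{40},\qquad NL_{j+1}\le(NL_j)^2\ \text{ for all }j.\tag{4.9}$$
The $T_j$ are nondecreasing, so $L_j/m_j\le2T_j^2$. Also $\prod_j(1-1/T_j)^{-1}\le2$. Hence Step 2, with $T=T_j$, produces $\nu_{j+1}$ from $\nu_j$ for every $j$.

Write $\rho_j=\rho_{\nu_j}$. As $\rho_0=0$, (4.5) gives
$$\rho_j(1)\le20\sum_{i\ge0}T_i^{-1/2}\le r_0^{\kappa^3}\le\tfrac12.$$
By (4.2), $\rho_J(m_{J+1})\le2^{-T_J}\le T_J^{-1/2}$. Another application of (4.5) gives
$$\rho_j(m_{J+1})\le21\sum_{i\ge J}T_i^{-1/2}\le r_J^{\kappa^3},\qquad j\ge J.$$
Given $k$, let $J\ge0$ be least with $k<m_{J+2}$. Then $J=0$ or $k\ge m_{J+1}$, and $Nk\le(NL_J)^4$ by (4.9). For all $j\ge J$ we conclude that
$$\rho_j(k)\le r(NL_J)^{\kappa^3}\le r((NL_J)^8)\le r(N^2k^2).\tag{4.10}$$

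*Step 5. The sums and the limit.* The case $s=1$ of (4.1) is trivial. Given $s\ge2$, now let $J\ge1$ be least with $s\le m_J$. For $j\ge J$, the $\nu_j$-process is a concatenation of $\nu_J$-words, and $s$ consecutive sites meet at most two of them. Iterating (4.4) gives
$$M_{\nu_J}(s)\le C\sqrt{\log T_{J-1}}\,\sum_{i=0}^J4^{J-i}\sqrt{\min(s,L_i)}.$$
We have $L_{i+1}\ge64L_i$, and $L_{J-2}<s$ if $J\ge2$. Hence $\sqrt{\min(s,L_i)}\le8^{i+2-J}\sqrt s$ for $0\le i\le J$, and the sum is at most $C\sqrt s$. By (4.9), $NL_{J-1}\le(Ns)^2$, so $\log T_{J-1}\le C\Lambda(Ns)$. Thus (4.1) holds for this $s$ in every $\nu_j$-process with $j\ge J$. The constant depends only on $r$.

Finally, take a weak limit point, as $j\to\infty$, of the laws of the signs on $\{-1,1\}^{\mathbb Z}$. It is stationary and symmetric, and it satisfies (4.1). The correlation bound (4.10) passes to the limit for functions of finitely many signs. Such functions are dense in the relevant $L^2$ spaces, so the theorem follows. ∎

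**Remark 4.** The argument depends on allowing two clean pieces in an admissible word. Wherever such a word is split, one side is clean. A clean side is in turn compatible with every sufficiently long clean continuation. These two properties give the hypotheses of Lemma A.5.

## 5. Best-case rates of strong uniform consistency for KDEs

We first construct uniform variables with small discrepancy on all intervals. Theorem 5.2 transfers the bound to KDEs, and Corollary 5.3 matches it with the lower bound.

**Theorem 5.1.** *Suppose that (R) holds. There are a constant $C$ and a strictly stationary sequence $(U_i)$, uniformly distributed on $[0,1]$, with $\rho(k)\le r(k)$ for all $k\ge1$, such that almost surely*
$$\Big|\sum_{i=1}^n\mathrm I(U_i\in I)-n|I|\Big|\le C\Big(\sqrt{n|I|\Lambda(n)}+\Lambda(n)\Big)\tag{5.1}$$
*for all $n\ge1$ and all intervals $I\subset[0,1]$.*

*Proof. Step 1. Construction.* Put $\tau=\tau_n=C_0\kappa\sqrt{\Lambda(n)}$. Choose $n_0\ge8$ such that $36\tau^2\le\sqrt n$ for $n\ge n_0$. To each binary string $u$ of length $d\ge0$, attach a sequence $(Z_s^u)_{s\in\mathbb Z}$ from Theorem 4.1 with $N=N_d:=n_02^d$. Take these sequences to be independent.

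We define the binary digits of all the $U_i$ recursively. Suppose that the first $d$ digits are defined at all times, and let $\mathscr G_d$ be the σ-field they generate. List the times at which these digits form the string $u$ as
$$\dots<i_{-1}<i_0\le0<i_1<i_2<\cdots.$$
Let digit $d+1$ of $U_{i_s}$ be $(1+Z_s^u)/2$. By (4.1) and induction, each list is infinite in both directions.

The sequences at depth $d$ are independent of $\mathscr G_d$. A shift of time moves each of them by a $\mathscr G_d$-measurable amount, which preserves their joint conditional law. By induction, $(U_i)$ is stationary. Given $\mathscr G_d$, digit $d+1$ of $U_0$ is fair. Hence $U_0$ is uniform, and almost surely each $U_i$ determines its digits.

*Step 2. Counts.* The values $n<n_0$ are absorbed in the constant, so let $n\ge n_0$. Let $n_u$ be the number of $i\in[1,n]$ for which $U_i$ begins with $u$. If $|u|=d$ and $2^d\le n$, then $N_dn_u\le n^3$. Thus (4.1) gives $|n_{u0}-n_{u1}|\le\tau\sqrt{n_u}$. For either child $u'$ of $u$, it follows that $|\sqrt{n_{u'}}-\sqrt{n_u/2}|\le\tau/\sqrt2$. By induction,
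$$\big|\sqrt{n_u}-\sqrt{n2^{-d}}\big|\le3\tau,\qquad|u|=d,\quad2^d\le n.\tag{5.2}$$

Let $d_0$ be the largest $d$ with $n2^{-d}\ge\tau^2$. For $d\le d_0$, (5.2) yields
$$|n_u-n2^{-d}|\le15\tau\sqrt{n2^{-d}}.$$
An interval $I$ is a disjoint union of at most two dyadic intervals of each order $d\le d_0$, and at most two remainders. The dyadic intervals have lengths at most $|I|$, so they contribute at most $C\tau\sqrt{n|I|}$. Each remainder lies in one dyadic interval of order $d_0$ and contributes at most $C\tau^2$. This proves (5.1).

*Step 3. Mixing.* Fix $k=n+1\ge1$, and define $n_u$ as above. We check that
$$N_d^2(n_u+1)^2\ge k\qquad\text{for all }d\text{ and all }|u|=d.\tag{5.3}$$
This is clear if $n<n_0$ or $2^d\ge\sqrt n$. Otherwise $n2^{-d}\ge36\tau^2$. Then (5.2) gives $n_u\ge n2^{-d}/4$, so $N_dn_u\ge2n\ge k$.

Let $\xi$ and $\eta$ be centered, square-integrable functions of $(U_i)_{i\le0}$ and $(U_i)_{i\ge k}$ respectively. Put $\xi_d=E(\xi|\mathscr G_{d+1})-E(\xi|\mathscr G_d)$, and define $\eta_d$ likewise.

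The sequence $(U_i)_{i\le0}$ is a function of its own first $d$ digits and of the sign sequences at depths at least $d$. The latter are independent of $\mathscr G_d$. Hence $E(\xi|\mathscr G_d)$ involves only digits at times $i\le0$. The same argument applies to $(U_i)_{i\ge1}$. By stationarity, $E(\eta|\mathscr G_d)$ therefore involves only digits at times $i\ge k$.

Consequently, given $\mathscr G_d$, the variables $\xi_d$ and $\eta_d$ are centered functions of
$$(Z_s^u:|u|=d,\ s\le0)\qquad\text{and}\qquad(Z_s^u:|u|=d,\ s\ge n_u+1)$$
respectively. By Lemma A.2, their conditional correlation is at most $\max_ur(N_d^2(n_u+1)^2)$ in absolute value. Orthogonality of martingale differences and (5.3) now give
$$|E\xi\eta|\le\sum_{d\ge0}\min\{r(k),r(4^d)\}\,\|\xi_d\|_2\|\eta_d\|_2\le r(k)\|\xi\|_2\|\eta\|_2.\tag{5.4}$$
Thus $\rho(k)\le r(k)$. ∎

**Theorem 5.2.** *Suppose that (K) and (R) hold. Let $f$ be a bounded density with quantile function $F^{-1}$, and put $X_i=F^{-1}(U_i)$ with $(U_i)$ from Theorem 5.1. Then $(X_i)$ is strictly stationary, has marginal density $f$, and satisfies $\rho\le r$. Almost surely, for all $n\ge1$ and all bandwidths $h>0$,*
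$$\sup_{x\in\mathbb R}|\Delta_n(x)|\le C\Big[\Big(\frac{\|f\|_\infty\Lambda(n)}{nh}\Big)^{1/2}+\frac{\Lambda(n)}{nh}\Big],\tag{5.5}$$
*where $C$ depends only on $r$ and $K$. If (B) also holds, then at every continuity point $x$ of $f$,*
$$\sqrt{nh_n}\,\Delta_n(x)\stackrel d\longrightarrow N(0,\|K\|_2^2f(x)).\tag{5.6}$$

*Proof.* The first assertions are immediate. Let $K$ vanish outside $[-a,a]$. Then
$$K_i(x)=\int_{[-a,a]}\mathrm I(x+hz\le X_i\le x+ha)\,dK(z).$$
Each event in the integrand has the form $\{U_i\in I\}$ for an interval $I$ with $|I|\le2ah\|f\|_\infty$. Integrating (5.1) against $|dK|$ proves (5.5).

For (5.6), apply (5.4) with $\xi=g_x(X_0)$ and $\eta=g_x(X_k)$, $k\ge1$. The variable $E(\xi|\mathscr G_d)$ is the average of $g_x\circ F^{-1}$ over a dyadic interval of order $d$. By (2.1), it is bounded by $C2^dh^{1/2}$. So $\|\xi_d\|_2=\|\eta_d\|_2\to0$ for each $d$, while $\sum_d\|\xi_d\|_2^2\le C$. Since $r(4^d)\to0$, we get $E\xi\eta\to0$.

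Also $E\xi^2\to\|K\|_2^2f(x)$. Hence $\gamma_l(x,x)\to\|K\|_2^2f(x)$ for fixed $l$, and therefore for $l\to\infty$ slowly enough. Lemma A.4(ii) with $m=n$ completes the proof. ∎

**Corollary 5.3.** *Suppose that (K) and (R) hold, that $h_n=O(r(n))$, and that $\Lambda(n)=o(nh_n)$. Let $f$ be a bounded density and $D$ a compact set with $\int_Df>0$. Put $a_n=(\Lambda(n)/nh_n)^{1/2}$, and consider the strictly stationary sequences with marginal density $f$ and $\rho\le r$.*

*(i) One of them satisfies $\sup_{x\in\mathbb R}|\Delta_n(x)|=O(a_n)$ almost surely.*

*(ii) There is $c>0$ such that each of them satisfies $P(\sup_{x\in D}|\Delta_n(x)|\ge ca_n)\to1$.*

*Proof.* Part (i) follows from (5.5). For (ii), take $q=\lceil\sqrt n\rceil$. By (R), $\rho(q)\le r(n)^{1/\kappa}$ and $q/n=O(r(n))$. Thus Theorem 3.1 applies with $\lambda_n=\Lambda(n)/\kappa$. ∎

**Remark 5.** The bandwidth conditions hold for $h_n=n^{-\delta+o(1)}$ with $0<\delta<1$. Theorem 3.1 and part (i), applied to the rates in Remark 1, give the table in Section 1. The two parts of the corollary match in order only; we have not determined the best constant.

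**Remark 6.** Take $r(n)=\frac14(1+\log n)^{-2}$ and $\int K=1$. For bounded, uniformly continuous $f$, (5.5) gives strong uniform consistency as soon as $h_n\to0$ and $nh_n/\log\log n\to\infty$. The classical condition for independent data is $nh_n/\log n\to\infty$.

Suppose next that $f$ lies in a Hölder ball of order $s$, and that $K$ has enough vanishing moments to make the bias $O(h^s)$. With $h_n=(\log\log n/n)^{1/(2s+1)}$, the sample of Theorem 5.2 satisfies
$$\sup_x|f_{n,K}(x)-f(x)|=O\Big[\Big(\frac{\log\log n}n\Big)^{s/(2s+1)}\Big]\quad\text{a.s.},$$
with a nonrandom constant that is uniform over the ball. This is faster than the minimax rate $(\log n/n)^{s/(2s+1)}$ over all estimators based on an independent sample [7].

## Appendix

Three known results are used. Lemma A.1 is Proposition 2.1 of Peligrad and Utev [14]. Lemma A.2 is due to Csáki and Fischer [2]; see also [1]. Lemma A.3 is a special case of McLeish's theorem [10].

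**Lemma A.1.** *Let $(\zeta_i)$ be stationary, centered, square-integrable and adapted to a filtration $(\mathscr H_i)$. Put $V_n=\zeta_1+\dots+\zeta_n$. For $n\le2^s$,*
$$\|V_n\|_2\le\sqrt n\Big(\|\zeta_1\|_2+\frac12\sum_{j=0}^{s-1}2^{-j/2}\|E(V_{2^j}|\mathscr H_0)\|_2\Big).$$

**Lemma A.2.** *If the σ-fields $\mathscr A_u\vee\mathscr B_u$, indexed by a finite set, are independent, then $\rho(\bigvee_u\mathscr A_u,\bigvee_u\mathscr B_u)=\max_u\rho(\mathscr A_u,\mathscr B_u)$.*

**Lemma A.3.** *Let $(d_{n,i})$ be a martingale difference array with $|d_{n,i}|\le c_n$ for constants $c_n\to0$. If $\sum_id_{n,i}^2$ converges in probability to a constant $v$, then $\sum_id_{n,i}\stackrel d\to N(0,v)$.*

The next lemma is of a standard kind; compare Ibragimov [6] and Utev [17]. We prove the form needed here by the martingale approximation of [14].

**Lemma A.4.** *Suppose that (M) holds.*

*(i) If $Eg(X_0)=0$, then $\|S_n(g)\|_2\le C\sqrt n\,\|g(X_0)\|_2$. The same $C$ works for all stationary sequences whose coefficients are bounded by $\rho(\cdot)$.*

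*(ii) Let $g$, $l$ and $m$ depend on $n$. Suppose that $Eg(X_0)=0$, $\|g(X_0)\|_2=O(1)$, $l\to\infty$, $l=o(m)$ and $l\sup|g|=o(\sqrt m)$. If $l^{-1}ES_l(g)^2\to v$, then $S_m(g)/\sqrt m\stackrel d\to N(0,v)$.*

*Proof.* Put $\omega(s)=s^{-1/4}+\rho(\lceil\sqrt s\rceil)$. This function is nonincreasing and $\sum_j\omega(2^j)<\infty$. Let $\mathscr P_i=\sigma(X_j,j\le i)$ and $v_s=\max_{n\le s}\|S_n(g)\|_2/\sqrt n$. Separating the first $\lceil\sqrt s\rceil-1$ terms gives
$$\|E(S_s(g)|\mathscr P_0)\|_2\le v_s\,\omega(s)\sqrt s.\tag{A.1}$$
Lemma A.1 and induction on $s$ yield $v_{2^s}\le\|g(X_0)\|_2\prod_{j<s}(1+\omega(2^j)/2)$. This proves (i).

For (ii), put $N=\lfloor m/l\rfloor$ and
$$\xi_i=\sum_{(i-1)l<j\le il}g(X_j),\qquad\zeta_i=E(\xi_{i+1}|\mathscr P_{il}),\qquad d_i=\xi_i-\zeta_{i-1}.$$
By (A.1) and stationarity,
$$\|\zeta_1\|_2\le C\omega(l)\sqrt l,\qquad\|E(\zeta_1+\dots+\zeta_s|\mathscr P_0)\|_2\le C\omega(sl)\sqrt{sl}.$$
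Hence Lemma A.1 and (i) give
$$\Big\|S_m(g)-\sum_{i=1}^Nd_i\Big\|_2\le C\sqrt l+C\sqrt m\sum_{j\ge0}\omega(2^jl)=o(\sqrt m).$$
The martingale differences satisfy $|d_i|\le2l\sup|g|=o(\sqrt m)$ and $E|d_i^2-\xi_i^2|\le C\omega(l)l$. Applying (i) to the centered variables $\xi_i^2-E\xi_i^2$ gives
$$\mathrm{Var}\sum_{i=1}^N\xi_i^2\le CN\,E\xi_1^4\le Cm(l\sup|g|)^2=o(m^2).$$
Thus $m^{-1}\sum_{i\le N}d_i^2\to v$ in probability, and Lemma A.3 applies. ∎

The last lemma bounds the effect of conditioning on the maximal correlation.

**Lemma A.5.** *Let $Q$ be a probability measure, $G$ an event with $Q(G)>0$, and $P=Q(\cdot\mid G)$. Suppose that $A\in\mathscr A$ and $B\in\mathscr B$ satisfy $G\subset A\cup B$ and*
$$Q(G\cap B\mid\mathscr A)\ge1-\delta\ \text{ on }A,\qquad Q(G\cap A\mid\mathscr B)\ge1-\delta\ \text{ on }B.$$
*Then $\rho_P(\mathscr A,\mathscr B)\le\rho_Q(\mathscr A,\mathscr B)+5\sqrt\delta$.*

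*Proof.* We may assume that $\delta\le1/25$. The probability $P(B^c\mid\mathscr A)$ vanishes on $A^c$ and is at most $\delta$ on $A$. In the same way, $P(A^c\mid\mathscr B)\le\delta$.

Let $\xi$ be $\mathscr A$-measurable and $\eta$ be $\mathscr B$-measurable, each with mean zero and variance one under $P$. Put $\xi'=\xi\mathrm I_A$ and $\eta'=\eta\mathrm I_B$. Then
$$|E_P\xi\eta-E_P\xi'\eta'|\le(E_P\xi^2\mathrm I_{B^c})^{1/2}+(E_P\eta^2\mathrm I_{A^c})^{1/2}\le2\sqrt\delta.\tag{A.2}$$
Let $z=(Q(G)/(1-\delta))^{1/2}$. The hypotheses give
$$E_Q\xi'^2\le z^2,\qquad E_Q\eta'^2\le z^2,\qquad|E_Q\xi'\eta'\mathrm I_{G^c}|\le z^2\sqrt\delta.$$
Moreover,
$$|E_Q\xi'|\le Q(G)\,|E_P\xi\mathrm I_{A^c}|+E_Q|\xi'|\mathrm I_{G^c}\le Q(G)\sqrt\delta+\delta z\le2z\sqrt\delta,$$
and the same bound holds for $|E_Q\eta'|$. Therefore
$$E_P\xi'\eta'=\frac{E_Q\xi'\eta'\mathrm I_G}{Q(G)}\le\frac{\rho_Q(\mathscr A,\mathscr B)+4\delta+\sqrt\delta}{1-\delta}\le\rho_Q(\mathscr A,\mathscr B)+3\sqrt\delta.$$
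Together with (A.2), this proves the lemma. ∎

## References

[1] Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. Probab. Surv. 2, 107–144.

[2] Csáki, P., and Fischer, J. (1963). On the general notion of maximal correlation. Magyar Tud. Akad. Mat. Kutató Int. Közl. 8, 27–51.

[3] Dwivedi, R., Feldheim, O. N., Gurel-Gurevich, O., and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. Probab. Theory Related Fields 174, 103–131.

[4] Giné, E., and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. Ann. Inst. H. Poincaré Probab. Statist. 38, 907–921.

[5] Holroyd, A. E., and Propp, J. (2010). Rotor walks and Markov chains. Contemp. Math. 520, 105–126.

[6] Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. Theory Probab. Appl. 20, 135–141.

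[7] Khas'minskii, R. Z. (1978). A lower bound on the risks of non-parametric estimates of densities in the uniform metric. Theory Probab. Appl. 23, 794–798.

[8] Kolmogorov, A. N., and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. Theory Probab. Appl. 5, 204–208.

[9] Liu, W., and Wu, W. B. (2010). Simultaneous nonparametric inference of time series. Ann. Statist. 38, 2388–2421.

[10] McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. Ann. Probab. 2, 620–628.

[11] Neumann, M. H. (1998). Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. Ann. Statist. 26, 2014–2048.

[12] Orey, S., and Taylor, S. J. (1974). How often on a Brownian path does the law of iterated logarithm fail? Proc. London Math. Soc. 28, 174–192.

[13] Peligrad, M. (1992). Properties of uniform consistency of the kernel estimators of density and of regression functions under dependence assumptions. Stoch. Stoch. Reports 40, 147–168.

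[14] Peligrad, M., and Utev, S. (2005). A new maximal inequality and invariance principle for stationary sequences. Ann. Probab. 33, 798–815.

[15] Stute, W. (1982). A law of the logarithm for kernel density estimators. Ann. Probab. 10, 414–422.

[16] Tsirelson, B. (2012). Moderate deviations on different scales: no relations. arXiv:1207.4865.

[17] Utev, S. A. (1990). On the central limit theorem for φ-mixing arrays of random variables. Theory Probab. Appl. 35, 131–139.

[18] Yu, B. (1993). Density estimation in the $L^\infty$ norm for dependent data with applications to the Gibbs sampler. Ann. Statist. 21, 711–735.

[19] Yuan, Z., and Dette, H. (2022). Exponential inequalities for some mixing processes and dynamic systems. arXiv:2208.11481.

[20] Zhao, Y., and Lin, Z. (2013). Limit theorems for kernel density estimators under dependent samples. arXiv:1305.5882.
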